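\documentclass[12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defing}[1]{\textbf{\emph{#1}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}

\title{Kolmogorov--Arnold representation for multivalued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hilbert's 13th problem concerns a seven-valued function, whereas the Kolmogorov--Arnold representation theorem treats single-valued ones. This leaves room for a global topological obstruction to superposition, which Arnold expected to exist. We prove that every continuous finitely-valued function of several complex variables is a superposition of addition and continuous multivalued functions of one complex variable. The representation holds everywhere, branch points included, and has no extraneous values. Away from multiple roots, continuous substitutions and $O(\log d)$ radicals reduce the general equation of degree $d$ to a single equation $z^d+z=w$. The logarithmic order is optimal when $d$ is a prime power.
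\end{abstract}

\maketitle

\noindent\emph{Keywords:} Kolmogorov--Arnold representation theorem, multivalued functions, Hilbert's 13th problem, resolvent degree, branched coverings, Schwarz genus.

\vspace{3mm}
\noindent\emph{MSC 2020:} Primary: 26B40, 57M12. Secondary: 12F10, 55M30, 55R80.

\section{Introduction}

The only multivalued ingredient of the school formula for a quadratic equation is the square root, a function of one variable. Functions of one variable suffice up to degree five, since Bring reduced the quintic by radicals to $z^5+z=w$. In his 13th problem, Hilbert \cite{Hilbert} conjectured that even continuous functions of two variables do not suffice to solve
\begin{equation}\label{e:septic}
    x^7+ax^3+bx^2+cx+1=0.
\end{equation}
In 1957, Arnold and Kolmogorov \cite{Arnold57,Kolmogorov57} proved what is now called the Kolmogorov--Arnold representation theorem (KART): every continuous function on a cube is built from addition and continuous functions of one variable.

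KART later became a statement about neural networks (NNs) \cite{HN} and gave its name to Kolmogorov--Arnold Networks \cite{KAN}. This prompted a search for its limits. Dzhenzher and Freedman \cite{DF} showed that it withstands countably many reparameterisations of the hidden layer, and Dzhenzher \cite{Dzh} extended this to discontinuous and unbounded targets. All these targets are single-valued. The solution of \eqref{e:septic} is not: it is a seven-valued function on $\CC^3$ with monodromy group $S_7$, and KART represents only its local branches.

Arnold proposed that the true content of Hilbert's conjecture lies in this branching. Using the cohomology of braid groups, he proved that the general equation of degree $d=2^r\geq4$ cannot be solved by polynomials and entire algebraic functions of fewer than $d-1$ variables, if the formula must have exactly $d$ values counted with multiplicity \cite{Arnold70}. Lin obtained the same bound for all $d>4$, for formulas with the correct branch locus \cite[Theorem~11.8]{Lin}. Khovanskii \cite{Khovanskii} showed that single-valued analytic functions and algebroidal functions of one variable cannot solve the quintic near the origin. Burda \cite{Burda} derived further lower bounds from coverings over tori. Arnold asked for topological invariants that forbid a solution of \eqref{e:septic} in algebraic functions of two variables. He conjectured that it stays impossible for ``pseudoalgebraic'' functions, which are only topologically equivalent to algebraic ones \cite[Problem~1972-27]{ArnoldProblems}.

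The standard general notion of a formula is a tower of coverings, each induced from a space of small dimension. It leads to the resolvent degree of Brauer \cite{Brauer} and Arnold--Shimura \cite{AS}. For the general equation of degree $d$ this is at most $d-\sqrt d$ \cite{RS}, and it is not known ever to exceed~$1$. Farb and Wolfson \cite[\S1.2]{FW} point out that KART excludes only local topological obstructions, and record the global problem as open.

We settle the global problem for continuous functions: towers of functions of one variable solve every equation. Thus KART extends to multivalued targets, and Hilbert's conjecture on continuous functions fails for the whole seven-valued function. The problem for algebraic functions is not solved here.

Section~\ref{s:defs} contains the definitions and the statements, and Section~\ref{s:proof} the proofs. Section~\ref{s:concl} lists what remains open.

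\section{Background and the main results}\label{s:defs}

We use KART in its original form.

\begin{theorem}[Kolmogorov, Arnold; 1957]\label{t:kart}
    Let $n>1$. For any continuous $f\colon[0,1]^n\to\R$ there exist continuous $g_i,\phi_{ij}\colon\R\to\R$ such that
    \[
        f(\xi)=\sum_{i=1}^{2n+1}g_i\Bigl(\sum_{j=1}^n\phi_{ij}(\xi_j)\Bigr).
    \]
\end{theorem}

A \defing{continuous $k$-valued function} assigns to a point the set of roots of a monic polynomial of degree $k$ whose complex coefficients depend continuously on the point. It is \defing{entire algebraic} if the coefficients are polynomials.

A \defing{superposition} is a finite list of quantities, each of which is an input variable or a value of a prescribed function at earlier quantities. As in the definition of resolvent degree, a value is chosen once and may then be used several times. A superposition \defing{represents} $f$ if, at every point, the possible values of the last quantity are exactly the values of $f$. So \emph{every} choice of branches must give a correct answer.

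For $a\in\CC^d$ put
\[
    P_a(x):=x^d+a_1x^{d-1}+\dots+a_d,
    \qquad
    U_d:=\{a: P_a\text{ has no multiple root}\}.
\]
Suppose that all multivalued functions in a superposition have one variable. Merging the single-valued operations, we can write it as a \defing{scheme}
\begin{equation}\label{e:scheme}
    y_j\in F_j\bigl(u_j(a,y_1,\dots,y_{j-1})\bigr)\quad(j=1,\dots,N),
    \qquad x=h(a,y_1,\dots,y_N).
\end{equation}
Here the $F_j$ are continuous multivalued functions on $\CC$. The ``inner'' functions $u_j$ and the ``outer'' function $h$ are single-valued and continuous for $a$ in a given set $X\subset\CC^d$ and all $y$. The scheme \defing{solves $P_a=0$ on $X$} if for every $a\in X$ its outputs $x$ are exactly the roots of $P_a$.

For $k\geq2$ define a continuous $k$-valued function $B_k$ of one complex variable by
\[
    B_k(t+is):=\{y\in\CC: y^k+ty=ts\,e^{i/t}\},\qquad t,s\in\R,
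\]
where the right-hand side of the equation is $0$ for $t=0$. Our main result says that these functions generate all possible branching.

\begin{theorem}\label{t:main}
    Let $d>1$ be an integer. \\
    Then there exists a scheme with $N<4d^3$ and all $F_j\in\{B_2,\dots,B_d\}$ \\
    that solves $P_a=0$ on the whole of $\CC^d$.

    Consequently, for any $n$, any continuous $d$-valued function on $\CC^n$ is represented by a superposition of addition, the functions $B_2,\dots,B_d$, and single-valued continuous functions $\CC\to\CC$.
\end{theorem}

Three comments are in order.
\begin{itemize}
    \item Counted with multiplicity, the outputs are the roots of a fixed power $P_a^M$ (see the proof). Arnold's obstruction \cite{Arnold70} concerns the case $M=1$.
    \item Each $B_k$ is obtained by a single-valued substitution from the root of $y^k+py+q=0$, an entire algebraic function of $(p,q)$. So \eqref{e:septic} reduces to a finite sequence of trinomial equations.
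    \item Call a function of two variables \emph{pseudoalgebraic} if a homeomorphism of $\CC^2$ turns it into an entire algebraic function. For any continuous $g$, the function $(p,q)\mapsto p+g(q)$ is pseudoalgebraic, since a shear turns it into $p$. Hence the solution of \eqref{e:septic} is represented by pseudoalgebraic functions of two variables. With this reading of topological equivalence, Arnold's conjecture is false.
\end{itemize}

Away from multiple roots much less is needed: Bring's solution of the quintic has a continuous analogue in every degree.

\begin{theorem}\label{t:bring}
    Let $d>1$ be an integer. \\
    Then there exist $m\leq\log_{3/2}(2d)+4$ and a scheme of the form
    \[
        y_j^{M_j}=u_j(a,y_1,\dots,y_{j-1})\quad(j=1,\dots,m),\qquad
        z^d+z=w(a,y),\qquad x=h(a,y,z)
    \]
    that solves $P_a=0$ on $U_d$.

    On any compact $K\subset U_d$ one can take $u_j$ and $w$ to be polynomials in $a,\bar a,y$, and $h$ to be a polynomial in $y,z$ whose coefficients are continuous functions of $a$.
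\end{theorem}

In the second assertion only algebraic operations are applied to multivalued quantities. The next theorem shows that continuous schemes still obey real restrictions.

\begin{theorem}\label{t:sharp}
    \begin{enumerate}
        \item If $d$ is a prime power, then any scheme solving $P_a=0$ on $U_d$ has $N\geq\log_3d$.
        \item If $d\geq5$, then no scheme in which all $F_j$ are radicals solves $P_a=0$ on $U_d$.
        \item If $d\geq5$, then no scheme in which all $F_j$ are entire algebraic solves $P_a=0$ on a neighbourhood of $0\in\CC^d$.
    \end{enumerate}
\end{theorem}

Thus the length of the scheme in Theorem~\ref{t:bring} has the right order, and its last equation cannot be replaced by radicals. Nor can the functions $B_k$ in Theorem~\ref{t:main} be replaced by entire algebraic functions of one variable.

\begin{remark}[Relevance to NNs and stability]
    Theorem~\ref{t:main} describes a network with multivalued activations. The target enters only through its $d$ single-valued coefficients. On a cube these can be computed with the inner functions of \cite{DF}, so the first hidden layer inherits stability under countably many known reparameterisations. The multivalued layers have a further property. On a compact subset of $U_d$, one outer function returns an exact root under \emph{all} sufficiently small perturbations of their inputs, with no knowledge of the perturbation (Lemma~\ref{l:stable}).
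\end{remark}

\section{Proofs of the main results}\label{s:proof}

A covering that is trivial over each of two open sets is induced from a graph, so one function of one variable solves it. To prove Theorem~\ref{t:main}, we merge trivialising sets two at a time and reach the multiple roots by coning. To prove Theorem~\ref{t:bring}, we show that one radical reduces the number of trivialising sets by about a third. This number is the genus of Schwarz \cite{Schwarz}, which Smale \cite{Smale} and Vassiliev \cite{Vassiliev} applied to root-finding. Covers by several families of disjoint small sets go back to the proofs of KART by Kolmogorov and Ostrand \cite{Ostrand}.

Throughout, $G:=S_d$, and a \emph{covering} is finite and unbranched. Besides the Tietze theorem and the continuity of roots, we use obstruction theory for free $G$-complexes \cite[\S II.3]{tomDieck} and the following standard facts.
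\begin{itemize}
    \item[(F1)] Any open cover of a metric space of dimension at most $D$ has an open refinement consisting of $D+1$ families of pairwise disjoint sets \cite{Ostrand,Engelking}.
    \item[(F2)] If a continuous map $Y\to X$ of compact metric spaces has finite fibres, then $\dim Y\leq\dim X$ \cite{Engelking}.
    \item[(F3)] A compact semialgebraic set has a finite triangulation in which finitely many given semialgebraic subsets are unions of open simplices. Any semialgebraic set has a compact deformation retract \cite[Chapter~9]{BCR}.
\end{itemize}

\subsection*{Representation on the whole space}

\begin{lemma}\label{l:two}
    Let $k\geq2$ and let $\rho\colon C\to[0,1]$ be continuous. Let $\Qc\to C$ be a $k$-sheeted covering that is trivial over $\{\rho<1\}$ and over $\{\rho>0\}$. Then there exist bounded continuous $r,\theta\colon C\to\R$, vanishing where $\rho\in\{0,1\}$, such that $\Qc$ is isomorphic over $C$ to
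    \[
        \{(c,z)\in C\times\CC: z^k+z=r(c)e^{i\theta(c)}\}.
    \]
\end{lemma}

\begin{proof}
    The critical points of $z^k+z$ are simple, and its critical values are distinct and nonzero. Its monodromy group is therefore transitive and generated by transpositions, so it is $S_k$. Number the roots $z_1,\dots,z_k$ of $z^k+z=0$. For each $\sigma\in S_k$ choose a polygonal loop $\gamma_\sigma\colon[0,1]\to\CC$, avoiding the critical values and meeting $0$ exactly at its ends, along which each $z_l$ continues to $z_{\sigma(l)}$. Write $\gamma_\sigma=r_\sigma e^{i\theta_\sigma}$ with $r_\sigma,\theta_\sigma$ continuous. By letting the loop pause at $0$ at both ends, we may assume that $\theta_\sigma$, like $r_\sigma$, vanishes at $0$ and $1$.

    Over $\{0<\rho<1\}$, sheet $l$ of the first trivialisation is sheet $\sigma(l)$ of the second, where $\sigma=\sigma(c)$ is locally constant. Put $r:=r_\sigma(\rho)$ and $\theta:=\theta_\sigma(\rho)$ there, and $r=\theta=0$ elsewhere. These functions are continuous because there are finitely many loops.

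    Let $z^k+z=r(c)e^{i\theta(c)}$. If $\rho(c)<1$, continue $z$ backwards along the loop to time $0$. It arrives at some $z_l$, and we send $(c,z)$ to sheet $l$ of the first trivialisation. If $\rho(c)>0$, continue $z$ forwards to time $1$ and use the second trivialisation. In both rules the sheet number is locally constant in $(c,z)$. The rules agree on the overlap by the choice of $\gamma_\sigma$, so they define the required isomorphism.
\end{proof}

A \emph{step} over a compact metric space $X$ is a projection $\{(p,y): y\in B_k(u(p))\}\to X$, where $2\leq k\leq d$ and $u\colon X\to\CC$ is continuous. A \emph{tower} is a finite composition of steps. In the next lemma the tower is defined over all of $X$, although the covering is given only over an open subset. The factor $e^{i/t}$ is needed for this.

\begin{lemma}\label{l:open}
    Let $X$ be a compact metric space with $\dim X\leq D$, let $O\subset X$ be open, and let $\Pc\to O$ be a $d$-sheeted covering. Then there exists a tower $Y\to X$ of at most $D(d-1)$ steps such that the pullback of $\Pc$ to the preimage of $O$ is trivial.
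\end{lemma}

\begin{proof}
    Call $V\subset O$ \emph{fine} if it is a union of pairwise disjoint open sets $V^\nu$ with compact closures in $O$. By (F1), $O$ is covered by fine sets $V_0,\dots,V_D$ over each of which $\Pc$ is trivial. Choose sets $A_j\subset V_j$ that are closed in $O$ and still cover $O$. All these properties pass to preimages in a tower. Starting from $A_0$, we add $A_1,\dots,A_D$ one at a time by means of the following claim.

    \emph{Let $A,A'$ be closed in $O$, with $A$ contained in a fine set $V$. Let $\Qc$ be a covering of $C:=A\cup A'$ with $k\leq d$ sheets, trivial over $A'$ and over $C\cap V$. Then $\Qc$ becomes trivial in a tower of $k-1$ steps over $X$.}

    We use induction on $k$; the case $k=1$ is clear. Choose a continuous $\rho\colon O\to[0,1]$ that equals $1$ on $A$ and whose support in $O$ lies in $V$. Lemma~\ref{l:two} applies to $\rho|_C$ and gives $r$ and $\theta$.

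    Put $\delta:=\min\{1,\dist(\cdot,X\setminus O)\}$ and $\tau_0:=1/\delta+\sup|\theta|$ on $O$. The sets $V^\nu\cap\supp\rho$ are compact, pairwise disjoint and open in $\supp\rho$. On each of them choose a constant in $2\pi\Z$ that exceeds $\tau_0$ there. Extend the resulting function continuously from $\supp\rho$ to $O$, and take its maximum with $\tau_0$. We obtain a continuous $\tau\geq\tau_0$ with $e^{i\tau}=1$ on $\supp\rho$. Define
    \[
        t:=\frac1{\tau+\theta},\quad s:=t^{1/(k-1)}r\quad\text{on }C,
        \qquad t=s=0\quad\text{on }X\setminus O.
    \]
    Since $0<t\leq\delta$ on $C$, the function $u:=t+is$ is continuous on the closed set $C\cup(X\setminus O)$. Extend it to $X$ and make the step $y\in B_k(u)$.

    Over $C$, the substitution $y=t^{1/(k-1)}z$ turns the equation of $B_k$ into
    \[
        z^k+z=re^{i(\tau+\theta)}=re^{i\theta}.
    \]
    The second equality holds because $r$ vanishes off $\supp\rho$. So the preimage of $C$ is isomorphic to $\Qc$, and the pullback of $\Qc$ to it has a section. The complement of this section is a $(k-1)$-sheeted covering. It is trivial over the preimages of $A'$ and of $C\cap V$: number the remaining sheets in increasing order. The induction hypothesis completes the proof.
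\end{proof}

Call a continuous map $E'\to E$ of compact metric spaces \emph{elementary} if it is a principal $G$-covering over an open subset of $E$ and a bijection over its complement. Compactness gives the following observation.
\begin{itemize}
    \item[$(*)$] If the fibre of a continuous map of compact metric spaces over $e$ is a single point $e'$, then any sequence whose image tends to $e$ tends to $e'$.
\end{itemize}
An \emph{ordering} on a space $E$ mapped to the coefficient space $\CC^d$ is a continuous map $\Sigma\colon E\to\CC^d$ whose value at any point over $a$ lists the roots of $P_a$ with their multiplicities. The group $G$ permutes the entries of such lists.

\begin{lemma}\label{l:cone}
    Let $X:=\{a\in\CC^d:\max|a_l|\leq1\}$ and $D:=2d$. Then there exist elementary maps $E_D\to\dots\to E_0=X$ and an ordering on $E_D$.
\end{lemma}

\begin{proof}
    By (F3), triangulate $X$ so that the number of distinct roots is constant on each open simplex. In the barycentric subdivision, let $X_m$ be the full subcomplex spanned by the barycentres of simplices of dimension at least $D-m$. Then $X_0$ is finite and $X_D=X$. By induction on $m$ we construct a chain of $m$ elementary maps over $X_m$ with an ordering on the top space. For $m=0$, order the roots arbitrarily.

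    Suppose that $E_{m-1}\to\dots\to E_0=X_{m-1}$ and an ordering $\Sigma$ on $E_{m-1}$ are given. Let $T$ be the set of vertices of $X_m$ outside $X_{m-1}$. No two of them are adjacent. Hence deleting their barycentric coordinates and renormalising defines a retraction $R\colon X_m\setminus T\to X_{m-1}$. The segment from $R(a)$ to $a$ lies in one open simplex of the original triangulation, because the deleted vertex corresponds to a smaller simplex than the remaining ones.

    \underline{First, we extend the chain to $X_m$.} Put
    \[
        E_j^\circ:=\{(a,e)\in(X_m\setminus T)\times E_j: e\text{ lies over }R(a)\}.
    \]
    Form $E_j'$ by adding one point over each $v\in T$, whose basic neighbourhoods are the preimages of neighbourhoods of $v$. Since $E_j^\circ$ is proper over $X_m\setminus T$, the space $E_j'$ is a closed subset of the product of $X_m$ and the one-point compactification of $E_j^\circ$. So it is compact and metrisable. We have $E_0'=X_m$. Each map $E_{j+1}'\to E_j'$ is elementary, since it is a pullback of $E_{j+1}\to E_j$ over the open set $E_j^\circ$ and a bijection over $T$.

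    \underline{Next, we extend the ordering to $E_{m-1}^\circ$.} Along a path on which the number of distinct roots is constant, each root has a unique continuation, and its multiplicity does not change. Let $\Sigma_0(a,e)$ be the continuation of $\Sigma(e)$ along the segment from $R(a)$ to $a$.

    To check continuity, let $(a^\nu,e^\nu)\to(a,e)$. The corresponding segments, parameterised by $[0,1]$, converge uniformly. Let $\eps>0$ be less than half the least distance between distinct roots along the limit segment. For large $\nu$ and at all times, each root on the $\nu$-th segment is within $\eps$ of exactly one root on the limit segment. By connectedness of $[0,1]$, a root that starts within $\eps$ of an entry of $\Sigma(e)$ stays within $\eps$ of the continuation of that entry. Hence $\Sigma_0(a^\nu,e^\nu)\to\Sigma_0(a,e)$.

    \underline{Finally, we repair the ordering at the new vertices.} For $v\in T$ fix a list $\Sigma_v$ of the roots of $P_v$. Take open balls of equal radius, with disjoint closures, about the distinct points of the orbit $G\Sigma_v$. Choose pairwise disjoint open neighbourhoods of the vertices $v$, over which every list of roots lies in one of the corresponding balls. Let $W_1\subset E_{m-1}'$ be the preimage of their union, and put $W_0:=E_{m-1}^\circ$.

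    On $W_0\cap W_1$ the ball containing $\Sigma_0$ is locally constant. So there is a locally constant $g\colon W_0\cap W_1\to G$ such that $g\Sigma_0$ lies in the ball about $\Sigma_v$. By continuity of roots, $g\Sigma_0$ tends to $\Sigma_v$ at the point over $v$. Hence it extends to an ordering $\Sigma_1$ on $W_1$.

    Glue $W_0\times G$ to $W_1\times G$ by identifying $(e,\sigma g(e))$ in the first with $(e,\sigma)$ in the second. This gives a principal $G$-covering $E_m'\to E_{m-1}'$, which is an elementary map. The formulas $(e,\sigma)\mapsto\sigma\Sigma_0(e)$ and $(e,\sigma)\mapsto\sigma\Sigma_1(e)$ agree under the gluing and define an ordering on $E_m'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
    \underline{We construct a scheme whose outputs are all roots.} Take the chain from Lemma~\ref{l:cone}. We build towers $Y_j\to X$ and continuous maps $q_j\colon Y_j\to E_j$ over $X$, starting from $Y_0=X$.

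    Let $O_j\subset E_j$ be the open set over which $E_{j+1}$ is a principal covering. Its pullback to $q_j^{-1}(O_j)$ is the bundle of numberings of the fibres of the associated $d$-sheeted covering. By (F2), $\dim Y_j\leq D$. So Lemma~\ref{l:open} gives a tower $Y_{j+1}\to Y_j$ in which this pullback acquires a section. Define $q_{j+1}$ by this section over $O_j$, and as the unique lift elsewhere. It is continuous by $(*)$.

    Thus $Y_D$ is a tower of $N\leq D^2(d-1)<4d^3$ steps that carries an ordering. Let $h$ be the first entry of the ordering. The functions $u_j$ and $h$ are defined on compact subsets of Euclidean spaces, and we extend them continuously. We get a scheme whose outputs are roots of $P_a$ for $a\in X$. For arbitrary $a\in\CC^d$ put $\lambda:=1+\sum|a_l|$, apply this scheme to $(a_l/\lambda^l)_l\in X$, and multiply the output by $\lambda$.

    \underline{Every root occurs.} Put
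    \[
        Q_a(x):=\prod_{y_1}\dots\prod_{y_N}\bigl(x-h(a,y)\bigr),
    \]
    where each $y_j$ runs over the roots of its equation, with multiplicities. The polynomial $Q_a$ depends continuously on $a$, and all its roots are roots of $P_a$. Therefore the multiplicity of $x$ in $Q_a$ is locally constant on $\{(a,x): a\in U_d,\ P_a(x)=0\}$. This space is connected, being an image of the space of ordered $d$-tuples of distinct complex numbers. So $Q_a=P_a^M$ on $U_d$ for some $M\geq1$, and hence on $\CC^d$ by continuity.

    \underline{It remains to decompose the single-valued functions.} A continuous $d$-valued function on $\CC^n$ is the set of roots of $P_{a(\xi)}$ for some continuous $a(\xi)$. Substitute $a(\xi)$ into the scheme. Taking real and imaginary parts and multiplying by $i$ are functions of one complex variable. So it suffices to represent a continuous $\phi\colon\R^p\to\R$ with $p>1$.

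    Choose a positive continuous $\omega$ on $\R$ such that $\phi(\xi)/\omega(|\xi|^2)\to0$ as $\xi\to\infty$. In the variables $\frac12+\frac1\pi\arctan\xi_l$, this quotient extends by zero to a continuous function on $[0,1]^p$, and Theorem~\ref{t:kart} applies to it. We multiply the result by $\omega(\sum\xi_l^2)$ using the identity $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$.
\end{proof}

\subsection*{Reduction by radicals}

Let $J_g$ be the join of $g$ copies of $G$. It is a $(g-2)$-connected simplicial complex of dimension $g-1$, and $G$ acts freely on its simplices. We say that a principal $G$-covering has \emph{genus at most $g$} if its total space maps equivariantly to $J_g$. By obstruction theory, any free $G$-complex of dimension less than $g$ admits such a map.

\begin{lemma}\label{l:radical}
    Let a principal $G$-covering of a space $X$ have genus at most $g$, where $g\geq3$. Let $g'$ be either of the numbers
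    \[
        g-1,\qquad g-\lfloor g/3\rfloor+1.
    \]
    Then there exist $M\geq1$ and a continuous $u\colon X\to\CC$ such that the pullback of the covering to $\{(p,y): y^M=u(p)\}$ has genus at most $g'$.
\end{lemma}

\begin{proof}
    By pulling back, it suffices to find $M$, an invariant function $u\colon J_g\to\CC$ and an equivariant map
    \[
        Y:=\{(e,y)\in J_g\times\CC: y^M=u(e)\}\longrightarrow J_{g'},
    \]
    where $G$ acts on the coordinate $e$ only.

    \underline{The case $g'=g-1$.} Put $D:=g-1\geq2$ and $M:=|G|$. Let $L$ be the $(D-1)$-skeleton of $J_g$, and choose an equivariant cellular map $\phi\colon L\to J_{g-1}$. The group $H:=H_{D-1}(J_{g-1};\Z)$ is the group of top-dimensional cycles, so it is a direct summand of the chain group $C_{D-1}(J_{g-1})$. Summing the $G$-conjugates of a projection onto $H$, we get an equivariant homomorphism $\pi\colon C_{D-1}(J_{g-1})\to H$ that is multiplication by $M$ on $H$.

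    By the Hurewicz theorem, every class in $H$ is represented by a sphere. Modify $\phi$ equivariantly by adding, on each oriented $(D-1)$-simplex $\tau$, a sphere of class $-\pi(\phi_\#\tau)$. The new map $\phi'$ satisfies $\phi'_*[\partial\sigma]=(1-M)\phi_*[\partial\sigma]$ for every $D$-simplex $\sigma$. That is,
    \begin{equation}\label{e:zero}
        \phi'_*[\partial\sigma]+(M-1)\,\phi_*[\partial\sigma]=0.
    \end{equation}

    Put $u:=1$ on $L$. The part of $Y$ over $L$ then consists of $M$ invariant copies of $L$. Map one of them by $\phi'$ and the others by $\phi$. On one $D$-simplex $\sigma$ from each orbit, let $u$ be a smooth function that equals $1$ near $\partial\sigma$, takes the value $0$, and has $0$ as a regular value. Extend $u$ by invariance.

    The part $Y_\sigma$ of $Y$ over $\sigma$ is a compact oriented $D$-manifold. It is connected, because it is totally ramified over the zeros of $u$. Its oriented boundary consists of $M$ copies of $\partial\sigma$, and by \eqref{e:zero} the image of this boundary in $J_{g-1}$ is null-homologous.

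    If $D\geq3$, then $J_{g-1}$ is $(D-2)$-connected and simply connected. The only obstruction to extending the map over $Y_\sigma$ lies in $H^D(Y_\sigma,\partial Y_\sigma;H)\cong H$. It equals the class \eqref{e:zero}, so it vanishes.

    If $D=2$, the $M$ boundary loops have zero total homology class. Hence they bound a map of a connected oriented surface of any sufficiently large genus. By the Riemann--Hurwitz formula, we can make the genus of the surface $Y_\sigma$ that large by giving $u$ many zeros. So the map extends over $Y_\sigma$ in this case too. Translating these extensions by $G$ gives the required map.

    \underline{The case $g'=g-\lfloor g/3\rfloor+1$.} Write $g=g_0+g_1+g_2$ with all $g_l\geq\lfloor g/3\rfloor$, and put $Z:=J_{g_0}\times J_{g_1}\times J_{g_2}$. Identify the triangle of join coordinates of $J_g=J_{g_0}*J_{g_1}*J_{g_2}$ with the closed unit disc $\DD$. Let $u\colon J_g\to\DD$ be the resulting invariant map. Then $J_g$ is a quotient of $Z\times\DD$, with identifications only over the circle $S^1=\partial\DD$. We write $[e,\zeta]$ for its points.

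    The subcomplex $u^{-1}(S^1)$ is the union of the three pairwise joins, so its dimension is less than $g'-1$. Choose an equivariant map $\phi\colon u^{-1}(S^1)\to J_{g'-1}$.

    Let $W:=S^1*G$, with $G$ acting trivially on $S^1$. We claim that for some $M$ there is an equivariant map
    \begin{equation}\label{e:Psi}
        \Psi\colon Z\times\DD\to W\quad\text{with}\quad\Psi(e,y)=y^M\in S^1\ \text{ for }|y|=1.
    \end{equation}
    Given $\Psi$, apply to $\Psi(e,y)$ the join of the map $\zeta\mapsto\phi[e,\zeta]$ and the identity of $G$. This defines an equivariant map $Z\times\DD\to J_{g'-1}*G=J_{g'}$, equal to $\phi[e,y^M]$ for $|y|=1$. It therefore descends along the quotient map $Z\times\DD\to Y$, $(e,y)\mapsto([e,y^M],y)$, as required.

    To prove the claim, let $\Omega$ be the loop space of $W$ at the fixed point $1\in S^1$. The space $W$ consists of $|G|$ discs glued along their boundary, so it is simply connected. Hence $\Omega$ is a connected $H$-space, and in particular a simple space. Let $\alpha_M\in\Omega$ be the $G$-fixed loop $y\mapsto y^M$, and let $EG$ be the infinite join of copies of $G$. We show by induction on $j$ that, for some $M\geq1$, the constant maps $EG\to\Omega$ with values $\alpha_0$ and $\alpha_M$ are equivariantly homotopic on the $j$-skeleton.

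    For $j=0$ this holds because $\Omega$ is connected. Suppose that a homotopy on the $j$-skeleton is given. The obstruction to extending it to the next skeleton, after a change on $j$-cells, lies in $H^{j+1}(G;\pi_{j+1}\Omega)$. This group is annihilated by $|G|$. Compose the homotopy with the map $\Omega\to\Omega$ that runs through a loop $|G|$ times. This map is equivariant, fixes $\alpha_0$, sends $\alpha_M$ to $\alpha_{M|G|}$, and multiplies homotopy groups by $|G|$. So the obstruction for the new homotopy vanishes, and the induction is complete.

    The space $Z$ projects equivariantly onto $J_{g_0}$, which lies in a finite skeleton of $EG$. Pull the homotopy back to $Z$, and regard its parameter as the radius in $\DD$. This gives \eqref{e:Psi}.
\end{proof}

For a scheme \eqref{e:scheme} on a compact set $K$ and $\eps\geq0$, let $Y^\eps$ be the set of $(a,y)\in K\times\CC^N$ such that, for each $j$,
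\[
    y_j\in F_j(w_j)\quad\text{for some }w_j\text{ with }|w_j-u_j(a,y_1,\dots,y_{j-1})|\leq\eps.
\]

\begin{lemma}\label{l:stable}
    Let a scheme solve $P_a=0$ on a compact set $K\subset U_d$. Then for all small $\eps>0$ there exists a continuous $h^*\colon Y^\eps\to\CC$ such that $h^*(a,y)$ is always a root of $P_a$.
\end{lemma}

\begin{proof}
    Choose $\delta>0$ such that distinct roots are more than $2\delta$ apart over $K$. The sets $Y^\eps$ are compact and decrease to $Y^0$. So for small $\eps$ they lie in the open set where $h(a,y)$ is at distance less than $\delta$ from a root of $P_a$. Let $h^*$ be that root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bring}]
    The ordered lists of roots form a principal $G$-covering of the $2d$-dimensional manifold $U_d$. So its genus is at most $2d+1$. The second case of Lemma~\ref{l:radical} replaces a bound $g$ on the genus by a bound $g'$ with $g'-5\leq\frac23(g-5)$. After at most $\lceil\log_{3/2}(2d)\rceil$ radicals the genus is at most $5$. Three applications of the first case reduce it to at most $2$.

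    An equivariant map to $J_2=G*G$ gives a function $\rho$, the join coordinate, together with trivialisations over $\{\rho<1\}$ and $\{\rho>0\}$. By Lemma~\ref{l:two}, the pullback of the $d$-sheeted covering by roots is isomorphic to $\{z^d+z=w\}$ for some continuous $w$. Let $h$ be the root that corresponds to $z$. Extending all the functions by the Tietze theorem, we obtain the first assertion.

    \underline{Now we pass to polynomials.} Enlarge $K$ so that the covering by roots is connected over it. If a compact set $Y\subset K\times\CC^j$ has finite fibres over $K$, then polynomials in $a,\bar a$ and the last $j$ coordinates are dense in $C(Y)$. Indeed, a polynomial that interpolates a given function on one fibre approximates it on nearby fibres. Combine finitely many such polynomials by a partition of unity on $K$, and approximate the partition of unity by the Weierstrass theorem.

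    Take $\eps$ and $h^*$ from Lemma~\ref{l:stable}. Replace $u_1,\dots,u_m,w$ in turn by polynomials that are $\eps$-close to them on the solution set of the preceding, already modified, equations. The solution set $Y$ of the modified system lies in $Y^\eps$.

    Choose $\delta>0$ such that distinct roots are more than $4\delta$ apart over $K$, and a polynomial $b$ with $|b-h^*|<\delta$ on $Y$. For $a\in K$ let $A_a$ be the quotient of $\CC[y,z]$ by the modified equations. These algebras have a common finite monomial basis, with structure constants continuous in $a$. The spectrum of $b$ in $A_a$ is the set of its values on the fibre of $Y$. Hence
    \[
        h(a):=\sum_{P_a(x)=0}\frac{x}{2\pi i}\oint_{|\zeta-x|=2\delta}(\zeta-b)^{-1}\,d\zeta\ \in A_a
    \]
    is well defined, and its coordinates in that basis are continuous in $a$. By Cauchy's formula, its value at any point of $Y$ is $h^*$. Every root occurs, by the argument with $Q_a$ in the proof of Theorem~\ref{t:main}.
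\end{proof}

\subsection*{The remaining obstructions}

The first assertion of Theorem~\ref{t:sharp} rests on a theorem of Vassiliev \cite[Chapter~II]{Vassiliev}: \emph{if $d$ is a prime power, then $U_d$ cannot be covered by fewer than $d$ open sets each carrying a continuous root of $P_a$.} The other two adapt the monodromy argument of Khovanskii \cite{Khovanskii} to continuous substitutions.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
    \underline{Assertion (1).} Let $K$ be a compact deformation retract of $U_d$, and take $\eps$ and $h^*$ from Lemma~\ref{l:stable}. Cover $\CC$ by open sets of diameter less than $\eps$, in three colours, so that sets of the same colour are disjoint. For each of these sets and each $j$, fix a value of $F_j$ at one point of the set.

    Given a sequence of $N$ colours, consider the points $a\in K$ for which the following procedure succeeds. For $j=1,\dots,N$, require $u_j(a,y_1,\dots,y_{j-1})$ to lie in a set of the $j$-th colour, and let $y_j$ be the value fixed for that set. These points form an open subset of $K$ on which $y$ is locally constant and $(a,y)\in Y^\eps$. So $h^*(a,y)$ is a continuous root there. The $3^N$ subsets obtained in this way cover $K$. By homotopy lifting, their preimages under the retraction carry continuous roots as well. Hence $3^N\geq d$.

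    \underline{Assertion (3).} Suppose that such a scheme exists. Let $T_j\subset\CC$ be a finite set containing the values of $u_j$ at the solutions over $a=0$, and such that the graph of $F_j$ is a covering outside $T_j$. Let $V_j$ be a union of pairwise disjoint open discs centred at the points of $T_j$. For $a$ in some neighbourhood of $0$, we have $u_j\in V_j$ at all solutions.

    By the scaling $a_l\mapsto\lambda^la_l$, the part of $U_d$ in this neighbourhood receives a map from a finite connected graph $\Gamma_0$ with root monodromy $S_d$. Apply Lemma~\ref{l:stable} to the image $K$ of $\Gamma_0$. Decrease $\eps$ so that the closed $\eps$-neighbourhood of $u_j(Y^\eps)$ lies in $V_j$ for every $j$.

    We construct finite connected graphs $\Gamma_j$ mapped to $K\times\CC^j$. Since $\Gamma_{j-1}$ is one-dimensional, $u_j$ can be $\eps$-approximated on it by a function $w_j$ that misses $T_j$. Let $\Gamma_j$ be a component of the covering $\{y_j\in F_j(w_j)\}$ of $\Gamma_{j-1}$. The image of $w_j$ lies in one punctured disc, whose fundamental group is abelian. So $\pi_1\Gamma_j$ contains the commutator subgroup of $\pi_1\Gamma_{j-1}$.

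    The alternating group is perfect for $d\geq5$, so the root monodromy over $\Gamma_N$ still contains it and is transitive. But $\Gamma_N$ maps to $Y^\eps$, and $h^*$ is a continuous root on it. This is a contradiction.

    \underline{Assertion (2)} follows from the same argument with $T_j=\{0\}$ and $V_j=\CC$.
\end{proof}

\section{Conclusion and further research}\label{s:concl}

We have shown that branching does not prevent a reduction to functions of one variable. If the rational maps in the definition of resolvent degree are replaced by continuous ones, the answer is $1$ in every degree, even when all branches must be correct at all points. Topology bounds the length of a formula from below, but not the number of variables. Consequently, a proof that the resolvent degree exceeds $1$ must use a property of algebraic towers that continuous towers lack.

The following questions remain.
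\begin{itemize}
    \item \textbf{Holomorphic substitutions.} The compact form of Theorem~\ref{t:bring} has two non-algebraic ingredients: complex conjugation of the coefficients $a_l$, and the single-valued coefficients of $h$. What happens if all single-valued functions must be holomorphic? A related strengthening of Arnold's conjecture, which our results do not address, requires the whole tower to be homeomorphic to an algebraic one.

    \item \textbf{Independent branches.} Our superpositions reuse a value once it is chosen. If each occurrence of a multivalued function chooses its branch independently, the resulting formula still gives all the roots, but may give other values too. Can these be avoided?

    \item \textbf{Length near multiple roots.} For prime powers $d$, the least number of multivalued functions needed on $U_d$ has order $\log d$. On $\CC^d$ we know only that it lies between $\log_3d$ and $4d^3$. Do multiple roots make a formula substantially longer?
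\end{itemize}

\end{document}
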